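# HOW MANY ATOMS ARE NEEDED TO APPROXIMATE THE DISTRIBUTIONS OF FUNCTIONALS OF A DIRICHLET PROCESS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha$ be the parameter of a Dirichlet process, with bounded support and total mass $a$. We study the least number $n(\varepsilon)$ of atoms that a parameter of the same mass needs in order to reproduce the distribution function of a functional with uniform error $\varepsilon$, as $\varepsilon\to0$. For a vector of $d$ means we prove that: (i) for every $\alpha$, $n(\varepsilon)$ is at least the number of dyadic cubes $Q$ with $\alpha(Q)\,\mathrm{side}(Q)^a>\varepsilon$, up to a factor $\varepsilon^{o(1)}$; (ii) this bound is attained, up to such a factor, whenever $\alpha$ charges no hyperplane; (iii) the exact order is $\varepsilon^{-d/(d+a)}$ when $\alpha$ has a $C^\infty$ density. For the variance, with a $C^\infty$ density on the line, we prove that: (iv) $n(\varepsilon)$ is at least of order $\varepsilon^{-1/(1+2a)}$; (v) atoms placed at square roots attain this order if $a\le1$, and give $\varepsilon^{-1/(2+a)}$ if $a>1$.

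*AMS subject classifications.* Primary 62E17; secondary 62F15, 41A25, 28A80.

*Key words and phrases.* Dirichlet process, vector of means, random variance, lower bounds, discretization.

## 1. Introduction.

Regazzini, Guglielmi and Di Nunno (2002), cited below as RGD, evaluate the law of a Dirichlet mean by replacing the parameter $\alpha$ with a measure on $n$ quantiles. Their error bound contains a term that is at least proportional to $1/n$. For $\alpha$ proportional to Beta$(1,4)$, their Table 1 uses 5817 atoms to guarantee error $0.005$ when $a=1$, and 487800 atoms for error $0.01$ when $a=100$. Their numerical analysis covers a single mean. They also give a formula for a vector of means, deduce the law of the variance from that of the first two moments, and expect similar approximations to be feasible there. We ask how far this method can be improved, allowing any atoms and any weights.

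Other schemes truncate the process or run a Markov chain; see Muliere and Tardella (1998), Guglielmi and Tweedie (2001) and, for recent bounds in Wasserstein-type distances, Catalano and Lavenant (2024). Śniady (2024) gives a modulus of continuity for the Markov–Krein transform, which corresponds to $d=a=1$. The exact law of the variance is studied by Cifarelli and Melilli (2000), Epifani, Guglielmi and Melilli (2006) and Dolera and Favaro (2026). To our knowledge, none of these works gives a lower bound on the number of atoms.

For a fixed parameter with bounded support, we have three objectives:

1. A lower bound for a vector of means, valid for every parameter, and a construction that matches it up to $\varepsilon^{o(1)}$ for every parameter charging no hyperplane (Proposition 3). The answer is a multifractal characteristic of $\alpha$.
2. The exact order $\varepsilon^{-d/(d+a)}$ for parameters with a $C^\infty$ density (Proposition 7).
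3. Bounds for the variance under a $C^\infty$ density, which match when $a\le1$ (Proposition 8). For every $a$, they show that the variance needs fewer atoms than the first two moments, by a power of $\varepsilon$.

Section 2 collects notation and two Fourier estimates. Sections 3, 4 and 5 treat the three objectives in turn. Three technical proofs are placed in the Appendix.

## 2. Preliminary basic results.

### 2.1. *Notation.*

Let $\alpha$ be a finite measure on $\mathbb R^d$ with bounded support and mass $a>0$, and let $P_\alpha$ be the Dirichlet process with parameter $\alpha$. Put
$$M_\alpha=\int x\,P_\alpha(dx),\qquad F_\alpha(\sigma)=\mathbb P\{M_\alpha\le\sigma\},\qquad \Delta(\alpha,\beta)=\sup_\sigma|F_\alpha(\sigma)-F_\beta(\sigma)|,$$
with inequalities read coordinatewise. The means of bounded functions $\psi_1,\dots,\psi_d$ are covered by taking for $\alpha$ the image of the original parameter under $(\psi_1,\dots,\psi_d)$.

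Let $n_\alpha(\varepsilon)$ be the least number of atoms of a finitely supported measure $\beta$ on $\mathbb R^d$ with mass $a$ and $\Delta(\alpha,\beta)\le\varepsilon$. After a change of location and scale, $\alpha$ is carried by $I=[0,1)^d$. We write $b$ for the supremum of $\alpha(H)$ over affine hyperplanes $H$, which are points when $d=1$.

For a complex measure $\mu$, set $\hat\mu(t)=\int e^{i\langle t,x\rangle}\mu(dx)$. Let $\|\hat\mu\|_A$ be the total variation of $\mu$, and let $\|\mu\|_*=\|\hat\mu\|_*=\sup_\sigma|\mu\{x\le\sigma\}|$. Both norms are unchanged by translations and positive dilations of $\mu$, and
$$\|fg\|_A\le\|f\|_A\|g\|_A,\qquad \|fg\|_*\le\|f\|_A\|g\|_*.$$

We fix $\chi\in C_c^\infty$ equal to 1 for $|t|\le1$ and to 0 for $|t|\ge2$, and a $C^\infty$ probability density $\omega$ supported in $(1,2)$. The letter $N$ denotes an integer that may be taken arbitrarily large. Positive constants $c,C$ may depend on $\alpha$ and on fixed exponents, but not on $n$, $\varepsilon$, $\beta$, $\sigma$ or $R$.

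### 2.2. *Three known identities.*

If $\psi$ is bounded and $\inf\operatorname{Re}\psi>0$, then
$$E\Big(\int\psi\,dP_\alpha\Big)^{-a}=\exp\Big(-\int\log\psi\,d\alpha\Big).\tag{1}$$
See Cifarelli and Regazzini (1990) and RGD, Proposition 2. Next, put
$$L_\alpha(t;\sigma)=\int\log\big(1-i\langle t,x-\sigma\rangle\big)\,\alpha(dx).$$
By the device of Hannum, Hollander and Langberg (1981), in the form of RGD, Section 5,
$$F_\alpha(\sigma)=\mathbb P\{Z\le0\},\qquad\text{where } Ee^{i\langle t,Z\rangle}=e^{-L_\alpha(t;\sigma)}.\tag{2}$$
Finally, let $X\sim\alpha/a$, let $U$ have density $au^{a-1}$ on $(0,1)$, and let $X,U,M_\alpha$ be independent. Then [Feigin and Tweedie (1989), Sethuraman (1994)]
$$M_\alpha\overset{d}{=}X+U(M_\alpha-X).\tag{3}$$

### 2.3. *Heavy cubes.*

Let $\ell(Q)$ be the side of a dyadic cube $Q\subset I$. For $r>0$ and $0<\varepsilon<a$, define
$$H_r(\varepsilon)=\#\{Q:\ \alpha(Q)\,\ell(Q)^r>\varepsilon\}.$$
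Such counts go back to Birman and Solomjak (1967); see Kesseböhmer and Niemann (2023). For $\lambda\ge1$ and $r\le a$,
$$H_r(\varepsilon/\lambda)\le C\lambda^{d/r}H_r(\varepsilon),\qquad H_r(\varepsilon)\le H_a\big(\varepsilon(\varepsilon/a)^{(a-r)/r}\big).\tag{4}$$
The first inequality holds because a cube counted on the left lies at most $\lceil r^{-1}\log_2\lambda\rceil$ generations below a cube counted on the right. The second holds because the cubes counted by $H_r(\varepsilon)$ have $\ell^r>\varepsilon/a$.

### 2.4. *Two Fourier estimates.*

**PROPOSITION 1.** *Let $\gamma$ be a measure of mass $a$ on $\{v\in\mathbb R^D:|v|\le C_0\}$. Assume that, for some $\tau>0$, $\gamma\{|\langle\theta,v\rangle|\le\tau\}\le b'$ for all unit vectors $\theta$. Put $L(t)=\int\log(1-i\langle t,v\rangle)\gamma(dv)$. Then, for $\phi\in C_c^\infty(\mathbb R^D\setminus\{0\})$, $\eta>0$ and $R\ge1$,*
$$\|\phi(t/R)\,e^{\pm L(t)}\|_A\le CR^{\pm a+b'+\eta},$$
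*where $C$ depends only on $D,C_0,a,b',\tau,\eta,\phi$.*

The proof is in Appendix A. For the positive sign, the loss $b'$ can be removed.

**PROPOSITION 2.** *For every $\alpha$ on $I$, $m\in C_c^\infty(\mathbb R^d)$ and $\eta>0$,*
$$\|m(t/R)\,e^{L_\alpha(t;\sigma)}\|_A\le CR^{a+\eta},\qquad R\ge1,\ \sigma\in I.$$
*If $\alpha$ has a density in $C_c^\infty(\mathbb R^d)$, this holds with $\eta=0$.*

PROOF. Remove from $\alpha$ its atoms, then its restrictions to lines of positive remaining mass, and so on. This writes $\alpha$ as a countable sum of measures, each carried by an affine subspace and charging no smaller one. Keep finitely many of them, $\alpha_1,\dots,\alpha_k$, so that the remainder $\alpha_0$ has mass $a_0<\eta/4$. Let $a_j$ be the mass of $\alpha_j$, let $\gamma_j$ be its image under $x\mapsto(x,1)$, and put $\Psi_j(u)=\exp\int\log(1-i\langle u,v\rangle)\gamma_j(dv)$.

For $j\ge1$, $\gamma_j$ charges no proper subspace of the linear span of its support. By compactness, Proposition 1 applies in that span with $b'$ as small as we please. It applies trivially to $\gamma_0$ with $b'=a_0$. Summing over dyadic annuli, $\Psi_j$ agrees on $\{|u|\le CR\}$ with a function of $A$-norm at most $CR^{a_j+\eta/(2k)}$ for $j\ge1$, and at most $CR^{a_0+\eta/2}$ for $j=0$. Now
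$$e^{L_\alpha(t;\sigma)}=\prod_j\Psi_j(t,-\langle t,\sigma\rangle),$$
and linear substitutions do not increase the $A$-norm. This proves the first claim.

In the smooth case, let $p_t$ be the density of the image of $\alpha$ under $x\mapsto\langle t,x-\sigma\rangle$. For $1/2\le|t|\le2$, it has bounded support and bounded $t$-derivatives of all orders, uniformly in $\sigma$. Hence
$$L_\alpha(Rt;\sigma)-a\log R=\int\log(R^{-1}-iu)\,p_t(u)\,du$$
is bounded on this annulus with all its derivatives, uniformly in $R\ge1$. The annulus of radius $R$ therefore contributes at most $CR^a$, and we sum over annuli. □

## 3. The number of atoms for a vector of means.

### 3.1. *Main result.*

**PROPOSITION 3.** *Let $\alpha$ be a measure of mass $a>0$ on $[0,1)^d$, and let $\eta>0$.*

(i) *For all sufficiently small $\varepsilon$, $\;n_\alpha(\varepsilon)\ge\varepsilon^{\eta}H_a(\varepsilon)$.*

(ii) *If $0<r<a-b$, then $n_\alpha(\varepsilon)\le\varepsilon^{-\eta}H_r(\varepsilon)$ for all sufficiently small $\varepsilon$. The atoms can be taken in any Borel set that carries $\alpha$.*

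(iii) *If $\alpha$ charges no hyperplane, then $n_\alpha(\varepsilon)=\varepsilon^{o(1)}H_a(\varepsilon)$ as $\varepsilon\to0$. In particular,*
$$\limsup_{\varepsilon\to0}\frac{\log n_\alpha(\varepsilon)}{\log(1/\varepsilon)}=\inf\Big\{q>0:\ \sum_Q\big(\alpha(Q)\ell(Q)^a\big)^q<\infty\Big\}.\tag{5}$$

The first assertion of (iii) follows from (i), (ii) and (4) by letting $r\uparrow a$. Formula (5) is then the usual expression for the exponent of convergence of a sequence.

### 3.2. *The lower bound.*

The map $\alpha\mapsto F_\alpha$ is nonlinear, but (1) and (3) together let us recover local averages of $\alpha-\beta$ from $F_\alpha-F_\beta$ with no linearization error. Put
$$\kappa(x)=N!\int\omega(\lambda)\,(\lambda+|x|^2)^{-N-1}d\lambda .$$
This function is comparable to $(1+|x|)^{-2N-2}$.

**PROPOSITION 4.** *For $\eta>0$, every finitely supported $\beta$ of mass $a$, every $\sigma\in I$ and $R\ge1$,*
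$$\Big|\int\kappa\big(R(x-\sigma)\big)\,(\alpha-\beta)(dx)\Big|\le CR^{a+\eta}\Delta(\alpha,\beta).$$
*If $\alpha$ has a density in $C_c^\infty(\mathbb R^d)$, this holds with $\eta=0$.*

PROOF. The function $\kappa_0(x)=\int\lambda^{-1}\omega^{(N)}(\lambda)\cos(|x|/\sqrt\lambda)\,d\lambda$ is a Schwartz function and is entire of exponential type. By the Paley–Wiener theorem, $\kappa_0=\hat m$ with $m\in C_c^\infty$. Since $\int_0^\infty e^{-g}\cos(gs)\,dg=(1+s^2)^{-1}$, integrating by parts $N$ times in $\lambda$ gives
$$\kappa(x)=\int_0^\infty e^{-g}\kappa_0(gx)\,dg=\int\frac{m(t)\,dt}{1-i\langle t,x\rangle}.$$

Define the test function
$$\Theta(y)=R^{-d}\int m(t/R)\,e^{L_\alpha(t;\sigma)}\big(1-i\langle t,y-\sigma\rangle\big)^{-a-1}dt .$$
For $A,B$ with positive real parts,
$$E\big((1-U)A+UB\big)^{-a-1}=A^{-1}B^{-a},$$
as one sees by differentiating $\{u/((1-u)A+uB)\}^a$. Take $A=1-i\langle t,x-\sigma\rangle$ and $B=1-i\langle t,M_\alpha-\sigma\rangle$. By (1), $EB^{-a}$ cancels the factor $e^{L_\alpha}$, so
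$$E\,\Theta\big(x+U(M_\alpha-x)\big)=\kappa\big(R(x-\sigma)\big).\tag{6}$$

Next, $\Theta(y)=E\,\Theta_0(G(y-\sigma))$, where $G$ is gamma with shape $a+1$ and
$$\Theta_0(y)=R^{-d}\int m(t/R)\,e^{L_\alpha(t;\sigma)}e^{i\langle t,y\rangle}dt$$
is a Schwartz function. Proposition 2, applied to $t_1\cdots t_d\,m(t)$, gives $\|\partial_1\cdots\partial_d\Theta_0\|_1\le CR^{a+\eta}$. This norm is invariant under translations and dilations. Integrating by parts, for all $z\in\mathbb R^d$ and $u>0$,
$$|E\Theta(z+uM_\alpha)-E\Theta(z+uM_\beta)|\le CR^{a+\eta}\Delta(\alpha,\beta).\tag{7}$$

By (3) and (6), $aE\Theta(M_\alpha)=\int\kappa(R(x-\sigma))\alpha(dx)$. By (3) for $\beta$, (7) and (6),
$$aE\Theta(M_\beta)=\int E\,\Theta\big(x+U(M_\beta-x)\big)\beta(dx)=\int\kappa\big(R(x-\sigma)\big)\beta(dx)+O\big(R^{a+\eta}\Delta(\alpha,\beta)\big).$$
Subtract, and apply (7) once more. □

PROOF OF PROPOSITION 3(i). Let $\beta$ have $n$ atoms and satisfy $\Delta(\alpha,\beta)\le\varepsilon$. Fix $\theta\in(0,1)$. Let $Q$ be a cube of side $\ell$ counted by $H_a(\varepsilon^{1-\theta})$, so that $\ell\ge c\varepsilon^{1/a}$, and let $\sigma\in Q$.

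Suppose that $\beta$ has no atom within distance $\ell\varepsilon^{-\theta}$ of $\sigma$. Proposition 4, with $R=1/\ell$, exponent $a\theta/2$ and $N\ge1/\theta$, gives
$$c\,\varepsilon^{1-\theta}\ell^{-a}\le c\,\alpha(Q)\le C\varepsilon^2+C\ell^{-a}\varepsilon^{1-\theta/2}.$$
This is false for small $\varepsilon$. So every such cube has an atom within that distance.

One atom can serve at most $C\varepsilon^{-\theta d}$ cubes of each generation, and there are $O(\log(1/\varepsilon))$ generations. By (4),
$$H_a(\varepsilon)\le C\varepsilon^{-\theta d/a}H_a(\varepsilon^{1-\theta})\le Cn\,\varepsilon^{-\theta d(1+1/a)}\log(1/\varepsilon).$$
Take $\theta$ small. □

### 3.3. *The construction.*

**PROPOSITION 5.** *Let $\alpha,\beta$ have mass $a$ on $I$, and let each give mass at most $b'$ to every closed slab of width $2\tau$. Put $\nu=\beta-\alpha$ and $D(R)=\|\chi(t/R)\hat\nu(t)\|_*$. If $0<r<a-b'$, then*
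$$\Delta(\alpha,\beta)\le C\sup_{R>0}R^{-r}D(R),$$
*where $C$ depends only on $d,a,b',\tau,r$.*

PROOF. It suffices to consider $\sigma\in[0,1]^d$. Write $L_s=L_{\alpha+s\nu}(\cdot\,;\sigma)$. Since $\nu$ has total mass zero and
$$-\log(1-iu)=\int_0^\infty(e^{igu}-1)e^{-g}\,\frac{dg}{g},\tag{8}$$
we have
$$e^{-L_1(t)}-e^{-L_0(t)}=\int_0^1\!\!\int_0^\infty e^{-L_s(t)}\,e^{-ig\langle t,\sigma\rangle}\hat\nu(gt)\,e^{-g}\frac{dg}{g}\,ds .$$

Let $\phi_0=\chi$ and $\phi_j(t)=\chi(2^{-j}t)-\chi(2^{1-j}t)$ for $j\ge1$. Fix $\rho\in(r,a-b')$. By Proposition 1, $\|\phi_je^{-L_s}\|_A\le C2^{-j\rho}$. Since $\chi(2^{-j-1}t)=1$ on the support of $\phi_j$,
$$\|\phi_j(e^{-L_1}-e^{-L_0})\|_*\le C2^{-j\rho}\int_0^\infty D(2^{j+1}g)\,e^{-g}\frac{dg}{g}\le C2^{-j(\rho-r)}\sup_RR^{-r}D(R).$$

Summing over $j\le J$ bounds a mollified version of the difference of the two distribution functions associated with $e^{-L_1}$ and $e^{-L_0}$. Letting $J\to\infty$ gives the same bound for the difference itself almost everywhere, and then everywhere by right continuity. Evaluate at the origin and use (2). □

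**PROPOSITION 6.** *Let $\mu$ be a measure of mass at most $kw$, with $k\in\mathbb N$ and $w>0$, carried by a Borel set $B\subset\mathbb R^d$. Let $f_1,\dots,f_p$ be bounded Borel functions. There is a measure $\mu'$ with at most $p+Ck\log^d(2k)$ atoms, all in $B$, such that $\int f_i\,d\mu'=\int f_i\,d\mu$ for all $i$ and $\|\mu'-\mu\|_*\le Cw\log^d(2k)$. Here $C$ depends only on $d$.*

The proof is in Appendix B.

PROOF OF PROPOSITION 3(ii). Choose $b'>b$ with $r<a-b'$. By compactness, there is $\tau>0$ such that $\alpha$ gives mass at most $b'$ to every slab of width $4\tau$. Fix a small $\theta>0$ and an integer $N\ge r+1/\theta$.

STEP 1: *the cells.* Partition $I$ into the maximal dyadic cubes that have diameter less than $\tau$ and satisfy $\alpha(Q)\ell(Q)^r\le\varepsilon$. Each cell either has the largest permitted size or has a parent counted by $H_r(\varepsilon)$. So there are at most $CH_r(\varepsilon)$ cells. Their sides are at least $c\varepsilon^{1/r}$ and take $O(\log(1/\varepsilon))$ values.

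STEP 2: *the atoms.* Let $\alpha^\ell$ be the restriction of $\alpha$ to the cells of side $\ell$. Apply Proposition 6 to $\alpha^\ell$, with $k$ the number of these cells and $w=\varepsilon\ell^{-r}$. As functions $f_i$, take the monomials of degree less than $N$, restricted to each of these cells. Call the result $\beta^\ell$, and put $\beta=\sum_\ell\beta^\ell$.

Then $\beta$ has at most $CH_r(\varepsilon)\log^d(1/\varepsilon)$ atoms. It gives each cell the same mass as $\alpha$ does, so it gives mass at most $b'$ to every slab of width $2\tau$.

STEP 3: *the error.* Proposition 6 and Taylor's formula on each cell give, respectively, the two bounds in
$$\|\chi(t/R)(\hat\beta^\ell-\hat\alpha^\ell)\|_*\le C\min\big\{\varepsilon\ell^{-r}\log^d(1/\varepsilon),\ (R\ell)^N\big\}.$$
If $R\ell\ge\varepsilon^\theta$, the first is at most $R^r\varepsilon^{1-r\theta}\log^d(1/\varepsilon)$. Otherwise the second is at most $R^r\varepsilon$. Sum over $\ell$ and apply Proposition 5 to obtain
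$$\Delta(\alpha,\beta)\le C\varepsilon^{1-r\theta}\log^{d+1}(1/\varepsilon).$$
Hence $n_\alpha(\varepsilon^{1-2r\theta})\le CH_r(\varepsilon)\log^d(1/\varepsilon)$ for small $\varepsilon$. Use (4) and take $\theta$ small. □

### 3.4. *Some illustrative examples.*

Suppose that the support of $\alpha$ meets $O(\ell^{-s})$ dyadic cubes of side $\ell$. At most $\min(C\ell^{-s},a\ell^r/\varepsilon)$ of them are counted by $H_r(\varepsilon)$, so
$$H_r(\varepsilon)\le C\varepsilon^{-s/(s+r)}.$$
Suppose also that some nonzero $\alpha'\le\alpha$ satisfies $\alpha'(Q)\le C\ell(Q)^s$ for all $Q$. Then at least $c\ell^{-s}$ cubes of side $\ell$ have mass at least $c\ell^s$, so
$$H_a(\varepsilon)\ge c\,\varepsilon^{-s/(s+a)}.$$

(a) If $\alpha$ charges no hyperplane, then $n_\alpha(\varepsilon)\le\varepsilon^{-d/(d+a)+o(1)}$. The exponent is thus less than 1 in every dimension. It is attained if $\alpha$ also has a nonzero absolutely continuous part.

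(b) Take an atomless parameter on a bounded interval with a nonzero absolutely continuous part, and consider the first $d$ moments of the process. Here $b=0$ and $s=1$, so $n_\alpha(\varepsilon)=\varepsilon^{-1/(1+a)+o(1)}$ for every $d$.

(c) Let $\alpha/a$ be the law of a point of $I$ whose binary digits are all independent Bernoulli$(p)$, with $0<p\le1/2$. Then $b=0$, and the exponent (5) is the root $q$ of
$$\big(p^q+(1-p)^q\big)^d=2^{aq}.$$
So every exponent in $(0,d/(d+a)]$ occurs for a parameter supported on the whole cube.

(d) Let $\alpha$ be a posterior parameter, that is, a nonzero absolutely continuous measure plus unit masses at observations of which no $d+1$ lie on a hyperplane. Then $b\le d$. If $a>d$, then $n_\alpha(\varepsilon)$ lies between $\varepsilon^{-d/(d+a)+o(1)}$ and $\varepsilon^{-d/a+o(1)}$.

REMARK 1. When $b>0$, parts (i) and (ii) of Proposition 3 need not match, and we do not determine the exponent in general.

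## 4. The exact order for a smooth parameter.

**PROPOSITION 7.** *If $\alpha$ has a density $p\in C_c^\infty(\mathbb R^d)$, then for small $\varepsilon$*
$$c\,\varepsilon^{-d/(d+a)}\le n_\alpha(\varepsilon)\le C\varepsilon^{-d/(d+a)}.$$

Thus the logarithmic factors of classical discrepancy theory [Roth (1954)] are absent.

We first note that $M_\alpha$ has a $C_c^\infty$ density. Write $M_\alpha=\sum_iW_iX_i$ with stick-breaking weights $W_i$. Then
$$|Ee^{i\langle t,M_\alpha\rangle}|\le C|t|^{-N}E(\max_iW_i)^{-N}.$$
The expectation is finite. Indeed, if $\max_iW_i<u\le1/(2k)$, then the first $k$ stick-breaking fractions are all less than $2u$, an event of probability $O(u^k)$.

PROOF OF PROPOSITION 7.

STEP 1: *the lower bound.* Let $\beta$ have $n$ atoms, and let $B$ be a closed ball on which $p>0$. For $\sigma\in B$ and $R\ge1$,
$$\int\kappa(R(x-\sigma))\,\alpha(dx)\ge c_1R^{-d}.$$
Let $\rho\ge1$ and $R=C_1\rho\,n^{1/d}$, with $C_1$ so large that the points at distance more than $\rho/R$ from every atom fill at least half of $B$. Take $2N+2>d+1$. The average of $\int\kappa(R(x-\sigma))\beta(dx)$ over those points $\sigma$ is at most $CR^{-d}/\rho$. Fix $\rho$ so that this is at most $c_1R^{-d}/2$. Proposition 4 with $\eta=0$ now gives
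$$\Delta(\alpha,\beta)\ge cR^{-d-a}\ge c\,n^{-1-a/d}.$$

STEP 2: *reduction to a linear problem.* We use a perturbation argument for the chain defined by (3), in the spirit of Mitrophanov (2005). Let $\beta$ have mass $a$ on $I$. Let $T_\beta\mu$ be the average of the images of $\mu$ under $y\mapsto X+U(y-X)$, with $X\sim\beta/a$. This operator does not increase $\|\cdot\|_*$.

Let $\mu_\alpha,\mu_\beta$ be the laws of the means. Put $\Lambda=\mu_\beta-\mu_\alpha$, $\Delta=\|\Lambda\|_*$ and $e=(T_\beta-T_\alpha)\mu_\alpha$. By (3), $\Lambda=e+T_\beta\Lambda$, so
$$\Delta\le k\|e\|_*+\|T_\beta^k\Lambda\|_*.$$

The operator $T_\beta^k$ averages over maps $y\mapsto Y+U_ky$, where $U_k$ is a product of $k$ independent copies of $U$. Since $\Lambda$ has total mass zero on $[0,1]^d$, such a map contributes to $T^k_\beta\Lambda\{y\le\sigma\}$ only if $Y+U_k[0,1]^d$ meets one of the hyperplanes $\{y_j=\sigma_j\}$. That cube contains the point $Y+U_kM'$, which has law $\mu_\beta$ when $M'\sim\mu_\beta$ is independent. For any $u>0$, the probability of meeting a hyperplane is therefore at most
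$$\mathbb P\{U_k>u\}+\sum_j\mu_\beta\{|y_j-\sigma_j|\le u\}\le\mathbb P\{U_k>u\}+Cu+2d\Delta .$$
Fix $u$, and then $k$, so that the first two terms add up to at most $1/4$. We obtain
$$\Delta\le2k\|e\|_*\qquad\text{whenever }\Delta\le1/(8d).\tag{9}$$

STEP 3: *a lattice rule.* Following Frolov (1976), take a lattice $\Gamma$ whose dual satisfies $|\xi_1\cdots\xi_d|\ge c$ at all nonzero points. Put $\Gamma_n=n^{-1/d}\Gamma$ and
$$\beta'=\operatorname{covol}(\Gamma_n)\sum_{x\in\Gamma_n}p(x)\delta_x .$$
This measure has $O(n)$ atoms. By Poisson summation, its mass is $a+O(n^{-N})$. Let $\beta$ be $\beta'$ normalized to mass $a$.

As $n\to\infty$, $\beta\to\alpha$ weakly, so the moments of $M_\beta$ converge to those of $M_\alpha$. Since $F_\alpha$ is continuous, $\Delta\to0$, and (9) applies for large $n$. Moreover,
$$e\{y\le\sigma\}=\int_0^1u^{a-1}\int h_u\,d(\beta-\alpha)\,du,\qquad h_u(x)=F_\alpha\Big(\frac{\sigma-(1-u)x}{u}\Big).$$

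For $u\le1/2$, each derivative of $h_u$ costs a factor $1/u$, but a derivative in $x_j$ vanishes unless $x_j$ lies in an interval of length $2u$. For $u\ge1/2$, all derivatives are bounded. Hence, for every multi-index $\nu$,
$$\|\partial^\nu(ph_u)\|_1\le Cu^{-\sum_j(\nu_j-1)_+}.$$
It follows that $|\widehat{ph_u}(\xi)|\le C(1+u|\xi|)^{-N}\prod_j(1+|\xi_j|)^{-1}$. Poisson summation and integration in $u$ give
$$\|e\|_*\le C\sum_{\xi\in\Gamma_n^*\setminus\{0\}}|\xi|^{-a}\prod_j(1+|\xi_j|)^{-1}+O(n^{-N}).$$

An axis-parallel box of volume less than $cn$ contains at most one point of $\Gamma_n^*$. So the region $\{2^{k_j}\le1+|\xi_j|<2^{k_j+1}\text{ for all }j\}$ contributes at most $Cn^{-1}2^{-a\max k_j}$, and contributes nothing unless $\sum k_j\ge J_0:=\log_2n-C$. The number of such regions with $\max k_j=J$ is zero if $dJ<J_0$, and at most $C(1+dJ-J_0)^{d-1}$ otherwise. Summing over $J$ gives $\|e\|_*\le Cn^{-1-a/d}$. □

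## 5. The number of atoms for the variance.

Let $d=1$ and $V_\alpha=\int(x-M_\alpha)^2P_\alpha(dx)$. Define $n^V_\alpha(\varepsilon)$ as before, with $\Delta$ replaced by
$$\Delta_V=\sup_v|\mathbb P\{V_\alpha\le v\}-\mathbb P\{V_\beta\le v\}|.$$

**PROPOSITION 8.** *If $\alpha$ has a density $p\in C_c^\infty(\mathbb R)$, then for small $\varepsilon$*
$$c\,\varepsilon^{-1/(1+2a)}\le n^V_\alpha(\varepsilon)\le C\varepsilon^{-1/(1+a+\min(a,1))}.$$
*In particular, the order is exactly $\varepsilon^{-1/(1+2a)}$ when $a\le1$.*

By Example (b), the joint law of the first two moments needs $\varepsilon^{-1/(1+a)+o(1)}$ atoms. Approximating the variance through that law is therefore wasteful for every $a$.

We rescale so that $p$ is supported in $(1,2)$. Put $\varphi_\alpha(s)=Ee^{isM_\alpha}$. For any boundedly supported parameter of mass $a$,
$$|\varphi_\alpha(s)|^2=E\,{}_0F_1(;a;-s^2V_\alpha).\tag{10}$$
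This is a form of the moment relation of Cifarelli and Melilli (2000). To derive it, apply (1) to $(z-x)(w-x)$ and to each of its factors, for large $z,w$:
$$E\big(V_\alpha+(z-M_\alpha)(w-M_\alpha)\big)^{-a}=E(z-M_\alpha)^{-a}\,E(w-M_\alpha)^{-a}.$$
Inverting the Laplace transforms in $z$ and $w$ gives
$$E\big[e^{(s+t)M_\alpha}{}_0F_1(;a;-stV_\alpha)\big]=Ee^{sM_\alpha}\,Ee^{tM_\alpha}.$$
Both sides are entire, and we evaluate them at $(is,-is)$.

Put $f_\beta(s)=s^{a-1}\varphi_\beta(s)$ for $s>0$. By (1), for $\operatorname{Re}z>0$,
$$\int_0^\infty e^{-zs}f_\beta(s)\,ds=\Gamma(a)\exp\Big(-\int\log(z-ix)\,\beta(dx)\Big).\tag{11}$$

PROOF OF THE LOWER BOUND. Let $\beta=\sum_{j=1}^n\beta_j\delta_{x_j}$ have mass $a$. We may assume that $\Delta_V\le1/2$. Put
$$K_\beta(y)=\int_0^\infty s^{2a}e^{-2ys}|\varphi_\beta(s)|^2ds .$$
Use (10), integrating the series termwise for large $y$ and continuing analytically. This gives
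$$K_\beta(y)=\Gamma(2a+1)(2y)^{-2a-1}E\,\Psi(V_\beta/y^2),\qquad \Psi(v)=\Big(1-\frac{v}{2a}\Big)(1+v)^{-a-3/2}.$$
The function $\Psi$ has bounded variation on $[0,\infty)$. Also $K_\alpha$ is bounded, because $\varphi_\alpha$ decays rapidly. Therefore
$$K_\beta(y)\le C+Cy^{-2a-1}\Delta_V.\tag{12}$$

Set $g_j=\exp\{-\int\log(1+(x-x_j)^2)\beta(dx)\}\le1$. Given a draw $x_j$ from $P_\beta$, the process has parameter $\beta+\delta_{x_j}$. Applying (1) to this parameter, and then Jensen's inequality,
$$\frac1a\sum_j\beta_jg_j=E\int\big(1+V_\beta+(M_\beta-x)^2\big)^{-a-1}P_\beta(dx)\ge E(1+2V_\beta)^{-a-1}\ge c .$$
The last step uses $\mathbb P\{V_\beta\le1/4\}\ge1/2$.

Differentiate (11) and apply Plancherel's theorem on the line $z=y+i\tau$. Bounding the modulus of $\int(z-ix)^{-1}\beta(dx)$ from below by its real part,
$$K_\beta(y)\ge c\int\exp\Big(-\int\log\big(y^2+(\tau-x)^2\big)\beta(dx)\Big)\sum_j\frac{\beta_j^2y^2}{(y^2+(\tau-x_j)^2)^2}\,d\tau .$$
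For $|\tau-x_j|\le y\le1/2$, the exponential is at least $2^{-a}g_j$. By the Cauchy–Schwarz inequality,
$$K_\beta(y)\ge\frac cy\sum_j(\beta_jg_j)^2\ge\frac{c}{ny}.$$
Take $y=c'/n$ with $c'$ small. Then (12) gives $\Delta_V\ge cn^{-1-2a}$. □

The upper bound is attained by the explicit measure
$$\beta=c_n\sum_j\frac{p(x_j)}{2nx_j}\,\delta_{x_j},\qquad x_j=\sqrt{j/n},\tag{13}$$
where $c_n$ normalizes the mass to $a$. By (10), the error depends on the differences between atoms, and square roots keep these differences from piling up. The proof is in Appendix C.

REMARK 2. For $a>1$ the two bounds in Proposition 8 differ, and we leave the exponent open. All our results are asymptotic in $\varepsilon$, and we have not computed the constants.

## APPENDIX

### A. Proof of Proposition 1.

Put $k_R(g)=\int_g^{gR}\omega$, so that $k_R(g)/g=\int_{1/R}^1s^{-1}\omega(g/s)\,ds/s$. By (8),
$$-L=\Pi-a\log R+L',\qquad \Pi(t)=\int\!\!\int_{1/R}^1\hat\omega(s\langle t,v\rangle)\frac{ds}{s}\,\gamma(dv),$$
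where
$$L'(t)=\int\!\!\int_0^\infty(e^{ig\langle t,v\rangle}-1)\big(e^{-g}-k_R(g)\big)\frac{dg}{g}\,\gamma(dv).$$

*The term $L'$.* We have $0\le k_R\le1$, with $k_R=1$ on $[2/R,1]$ and $k_R=0$ on $[2,\infty)$. Hence
$$\int_0^\infty\min(1,Rg)\,|e^{-g}-k_R(g)|\,\frac{dg}g\le C.$$
Let $\tilde\chi\in C_c^\infty$ equal 1 on the support of $\phi$. Since $\|\tilde\chi(t/R)(e^{i\langle t,y\rangle}-1)\|_A\le C\min(1,R|y|)$, we get $\|\tilde\chi(t/R)L'\|_A\le C$. So the factors $e^{\pm L'}$ change the required norm by at most a constant factor. It remains to prove that
$$\|\phi(t/R)e^{\pm\Pi}\|_A\le CR^{b'+\eta}.$$

*The term $\Pi$.* Let $\mathcal P$ be a Poisson process on $(1/R,1)\times\mathbb R^D$ with intensity $s^{-1}ds\,\gamma(dv)$, whose total mass is $a\log R$. Expanding the exponential, for either sign,
$$\|\phi(t/R)e^{\pm\Pi}\|_A\le R^aE\,W,\qquad W=\Big\|\phi(t)\prod_{(s,v)\in\mathcal P}\hat\omega(Rs\langle t,v\rangle)\Big\|_A .$$
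Each factor $\hat\omega$ has $A$-norm 1, so $W\le C$. This settles the case $a\le b'+\eta$. Otherwise put $\rho=a-b'-\eta>0$.

Scan the points of $\mathcal P$ in decreasing order of $s$. Select a point if its vector $v$ is at distance more than $\tau$ from the span of those already selected. Let $s_*$ be the value of $s$ at the $D$th selection, or $1/R$ if there is none. In the time $\log(1/s)$, selections occur at rate at least $a-b'$ until there are $D$ of them. Thus $\log(1/s_*)$ is stochastically smaller than a gamma variable with shape $D$ and rate $a-b'$, and $Es_*^{-\rho}\le C$.

Suppose that $(s_1,v_1),\dots,(s_D,v_D)$ have been selected. Then $|\det(v_1,\dots,v_D)|\ge\tau^D$. So $q(t)=\sum_j\langle t,v_j\rangle^{2N}$ is bounded below on the support of $\phi$, and $\|\phi/q\|_A\le C$. Write $\phi=\sum_j(\phi/q)\langle t,v_j\rangle^{2N}$, and use
$$\big\|\langle t,v_j\rangle^{2N}\hat\omega(Rs_j\langle t,v_j\rangle)\big\|_A\le(Rs_j)^{-2N}\|\omega^{(2N)}\|_1 .$$
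For $2N\ge\rho$, this gives $W\le C(Rs_*)^{-\rho}$. The same bound is trivial if fewer than $D$ points are selected. Hence $R^aEW\le CR^{a-\rho}=CR^{b'+\eta}$. □

### B. Proof of Proposition 6.

We use the theorem of Richter (1957); see also Bayer and Teichmann (2006). It states that, given a finite measure and $m$ integrable functions, some positive measure with at most $m$ atoms gives them the same integrals. The decomposition into dyadic boxes is the standard one of discrepancy theory, as in Beck (1981).

The measure $\mu$ is the image, under its marginal quantile functions, of a measure on $(0,1)^d$ whose marginals are multiples of Lebesgue measure. Lower orthants pull back to boxes $\prod_i(0,u_i]$. Pulling back $B$ and the $f_i$ as well, we may assume that $\mu$ itself has this form.

Let $J=\lceil\log_2k\rceil$. For each $(j_1,\dots,j_d)\in\{0,\dots,J\}^d$, partition the cube into dyadic boxes with sides $2^{-j_i}$. Keep each box of mass greater than $w$ as a set by itself. Merge the remaining boxes into sets of mass at most $2w$, all but one of which have mass greater than $w$. This produces at most $k+1$ sets for each shape.

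Apply Richter's theorem on $B$ to the indicators of all these sets and to $f_1,\dots,f_p$. The resulting $\mu'$ has at most $p+(k+1)(J+1)^d$ atoms. On every dyadic box considered, $|\mu'-\mu|\le2w$: either the two masses are equal, or both are at most $2w$.

A box $\prod_i(0,u_i]$ is a disjoint union of at most $(J+1)^d$ such boxes and a subset of $d$ dyadic slabs of width $2^{-J}$. Each slab is one of the boxes and has $\mu$-mass at most $w$, hence $\mu'$-mass at most $2w$. Therefore $\|\mu'-\mu\|_*\le2w(J+1)^d+2dw$. □

### C. Proof of the upper bound in Proposition 8.

The measure (13) has $O(n)$ atoms, of mass $O(1/n)$ and at mutual distances at least $1/(4n)$. We show that $\Delta_V\le C(n^{-1-2a}+n^{-2-a})$ for large $n$. The stationary phase and van der Corput estimates that we use are in Stein (1993), Chapter VIII.

STEP 1: *the transform of $\beta$.* Poisson summation in the variable $nx^2$ gives, for smooth $g$,
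$$\int g(x)e^{isx}\beta(dx)=c_n\sum_{k\in\mathbb Z}\int g(x)p(x)\,e^{i(sx+2\pi knx^2)}dx.\tag{14}$$
For $|s|\le n$, the terms with $k\ne0$ have no stationary point and add up to $O(n^{-N})$. So $c_n=1+O(n^{-N})$. Using $g=1$ and $g=x$, the function $w(s)=(\hat\beta(s)-\hat\alpha(s))/s$ is $O(n^{-N})$ on $(0,n]$.

The mean value inequality for separated frequencies [Montgomery and Vaughan (1974)] gives, for bounded $g$ and $S\ge n$,
$$\|\widehat{g\beta}\|_{L^2(0,2S)}\le C(S/n)^{1/2}.\tag{15}$$
By the Cauchy–Schwarz inequality on dyadic intervals, $\|w\|_{L^1(0,2S)}\le Cn^{-1/2}\log(2S/n)$.

STEP 2: *the transform of the mean.* Comparing Laplace transforms by means of (11), we obtain two identities for convolution on $(0,\infty)$:
$$f_\beta=f_\alpha+f_\alpha*\sum_{k\ge1}\frac{w^{*k}}{k!},\qquad s^a\varphi_\beta(s)=(\hat\beta*f_\beta)(s).$$
Fix $\theta\in(0,a/2)$. For large $n$ and $S\ge n$, the first identity gives
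$$\|f_\beta-f_\alpha\|_{L^1(0,n)}=O(n^{-N}),\qquad\|f_\beta-f_\alpha\|_{L^1(0,2S)}\le Cn^{-1/2}(S/n)^\theta.\tag{16}$$

The function $g(x)=\int_0^\infty e^{-itx}f_\alpha(t)\,dt$ is smooth, and $(\hat\beta*f_\alpha)(s)=\widehat{g\beta}(s)+O(s^{-N})$. For $s\in[S/2,2S]$, the terms of (14) add up to $O(S^{-N})$ outside the set $\mathcal K$ of negative $k$ with $S/(32\pi n)\le|k|\le S/n$. Put
$$h(x)=c_n\,g(x)p(x)\sum_{k\in\mathcal K}e^{2\pi iknx^2}.$$
By (15), (16) and Young's inequality, on $[S/2,2S]$ we have $s^a\varphi_\beta=\hat h+\rho$, with
$$\|\hat h\|_{L^2[S/2,2S]}\le C(S/n)^{1/2},\qquad\|\rho\|_{L^2[S/2,2S]}\le Cn^{-1/2}(S/n)^{1/2+\theta}.\tag{17}$$

STEP 3: *inversion.* Both variances are at most $1/4$. For $0<r\le1$, Hankel inversion of (10) gives
$$\mathbb P\{2\sqrt{V_\beta}\le r\}=\frac{2^{1-a}}{\Gamma(a)}\,r^a\int_0^\infty J_a(rs)\,s^{a-1}|\varphi_\beta(s)|^2ds,$$
and likewise for $\alpha$. This is obtained first after smoothing in $r$. The smoothing can be removed because, by (17), the integral converges absolutely and uniformly.

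Split the integral smoothly into a part supported in $[0,n]$ and parts with cutoffs $\phi(s/S)$, where $S=n,2n,4n,\dots$ and $\phi$ is supported in $[1/2,2]$. By (16), the first parts for $\alpha$ and $\beta$ differ by $O(n^{-N})$. The remaining parts for $\alpha$ add up to $O(n^{-N})$.

With $m=\min(a,1/2)$, we have $r^a|J_a(rs)|\le Cs^{-m}$. By (17), the terms involving $\rho$ add up to at most
$$C\sum_SS^{-m-a-1}n^{-1/2}(S/n)^{1+2\theta}\le Cn^{-m-a-3/2},$$
which is within the required bound. It remains to estimate
$$A_S=r^a\int J_a(rs)\,s^{-a-1}\phi(s/S)\,|\hat h(s)|^2ds .$$

STEP 4: *the main terms.* If $a\le1/2$ or $rS\le1$, then $r^a|J_a(rs)|\le CS^{-a}$, and (17) gives $|A_S|\le CS^{-2a}/n$.

Now let $a>1/2$ and $rS>1$. For $v\ge1/2$ we can write $J_a(v)=\operatorname{Re}(e^{iv}B(v))$, with $|B^{(k)}(v)|\le C_kv^{-1/2-k}$. Hence
$$A_S=r^{a-1/2}S^{-a-3/2}\operatorname{Re}\int S\,\hat\phi_1\big(S(r-v)\big)\,\mathcal C(v)\,dv,\qquad\mathcal C(v)=\int h(x)\overline{h(x+v)}\,dx,$$
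where $\phi_1$ is supported in $[1/2,2]$ and has uniformly bounded derivatives of each order.

Expand $\mathcal C(v)$ as a sum over $k,k'\in\mathcal K$, with phases $2\pi n(kx^2-k'(x+v)^2)$. If $k=k'$, the phase is linear in $x$ with slope comparable to $S|v|$, so the term is $O((1+S|v|)^{-N})$. If $k\ne k'$, its second derivative is $4\pi n(k-k')$, so the term is $O((n|k-k'|)^{-1/2})$. Thus
$$|\mathcal C(v)|\le C\frac Sn(1+S|v|)^{-N}+C\Big(\frac Sn\Big)^{3/2}n^{-1/2},$$
and therefore
$$|A_S|\le Cr^{a-1/2}S^{-a-3/2}\Big\{\frac Sn(rS)^{-N}+\frac{S^{3/2}}{n^2}\Big\}\le C\Big(\frac{S^{-2a}}{n}+\frac{S^{-a}}{n^2}\Big).$$
Summing over $S=n,2n,4n,\dots$ completes the proof. □
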